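\documentclass[a4paper,11pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[ruled,linesnumbered]{algorithm2e}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{fact}[theorem]{Fact}

\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\mathbb{E}}
\newcommand{\dI}{\mathbb{I}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\hel}{\mathsf{h}}
\newcommand{\sP}{\mathsf{P}}
\newcommand{\sQ}{\mathsf{Q}}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle#1|}
\newcommand{\Flip}{\mathsf{Flip}}
\newcommand{\Cat}{\mathsf{Cat}}
\newcommand{\Ext}{\mathsf{Ext}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\TV}{TV}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Ent}{Ent}
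\DeclareMathOperator{\Bin}{Bin}
\DeclareMathOperator{\SU}{SU}

\title{Incoherent Hamiltonian Locality Testing:\\ An Almost Quadratic Tester and Matching Lower Bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The locality of an unknown Hamiltonian can be tested from its dynamics with very simple experiments. Bluhm, Caro, and Oufkir gave an ancilla-free, incoherent, non-adaptive algorithm that decides whether a Hamiltonian is $k$-local or $\eps$-far from $k$-local in normalized Frobenius norm, using $O(\eps^{-4})$ queries and evolution time $O(\eps^{-3})$. Later improvements of these exponents rely on coherent control and auxiliary qubits. We show that, for $k\le\log_2(1/\eps)$, the optimal query complexity and the optimal evolution time in the original model are both
\[
\eps^{-2}\cdot 2^{\Theta(\sqrt{k\log(1/\eps)})}.
\]
For constant $k$ this is $\eps^{-2-o(1)}$. It also improves on the $O(\eps^{-3})$ queries of the best previous coherent tester without time reversal. Our tester is tolerant, and it needs only product states, GHZ states, and single-qubit Pauli measurements. The lower bound allows arbitrary ancillas and measurements. Finally, we prove that a restriction on $k$ is necessary: for $k\ge 8\log_2(1/\eps)$, even adaptive ancilla-assisted incoherent testers need $\Omega(\eps^{-4})$ queries and evolution time $\Omega(\eps^{-3})$.
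\end{abstract}

\section{Introduction}

Many methods for characterizing quantum dynamics assume that the Hamiltonian couples only a few qubits at a time. Bluhm, Caro, and Oufkir \cite{BCO26} showed that this assumption can be checked with a number of experiments that is independent of the system size. Their experiments are \emph{incoherent}: a state is prepared, evolves without interruption, and is measured. No auxiliary system is used, and all experiments are chosen in advance.

Their tester has a steep dependence on the accuracy $\eps$, with $O(\eps^{-4})$ queries and total evolution time $O(\eps^{-3})$. The evolution time has since been reduced to $O(\eps^{-2})$ \cite{KL25}, which is optimal without time reversal \cite{ELZ26,ACC26}. However, the faster testers \cite{KL25,KK26} keep the system entangled with a quantum memory and interrupt the evolution with many control operations. In this work, we determine how much of this gain can be obtained in the original model.

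\subsection{Problem statement: Hamiltonian locality testing}

Write an $n$-qubit Hamiltonian as $H=\sum_P\alpha_PP$, where $P$ ranges over $\{\dI,X,Y,Z\}^{\otimes n}$. Let $|P|$ be the number of non-identity factors of $P$. An operator is $k$-local if only strings with $|P|\le k$ occur in it. In normalized Frobenius norm, the distance from $H$ to the $k$-local Hamiltonians is
\[
\eta=\Big(\sum_{|P|>k}\alpha_P^2\Big)^{1/2}.
\]

\begin{definition}[Locality testing \cite{BCO26}]
Let $1\le k\le n$ and $0\le\eps_1<\eps_2\le1$. In the problem $\mathcal T_k(\eps_1,\eps_2)$, a tester may apply $\ee^{-\ii tH}$ for times $t\ge0$ of its choice, where $\Tr H=0$ and $\|H\|_\infty\le1$. With probability at least $2/3$, it must accept if $\eta\le\eps_1$ and reject if $\eta\ge\eps_2$. We write $\mathcal T_k(\eps)=\mathcal T_k(0,\eps)$.
\end{definition}

Throughout, $N$ is the number of queries, $T$ is the total evolution time, and $\Delta=\eps_2-\eps_1$.

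\subsection{Main results}

Our results answer the following question:
\begin{center}
\emph{What does locality testing cost when the evolution cannot be controlled?}
\end{center}
We first improve the tester of \cite[Theorem 1.3]{BCO26} within its own model (see Theorem~\ref{thm:upper} for the formal statement).

\begin{theorem}[Almost quadratic incoherent locality testing -- Informal]\label{inf:upper}
For all $n$ and $k$, an ancilla-free, incoherent, non-adaptive algorithm solves $\mathcal T_k(\eps_1,\eps_2)$ with
\[
N,\,T\ \le\ \Delta^{-2}\cdot2^{O(k+\sqrt{k\log(1/\Delta)})}.
\]
Its inputs are stabilizer states prepared with $O(n)$ gates, and it performs only single-qubit Pauli measurements. Its classical processing takes $O(nN)$ arithmetic operations.
\end{theorem}

For $k=o(\log(1/\eps))$, the bounds $\eps^{-4}$ and $\eps^{-3}$ thus both become $\eps^{-2-o(1)}$. The classical processing drops from $O(n^{k+3}\eps^{-4})$ to $n\,\eps^{-2-o(1)}$. Moreover, the condition $(3n)^{k+1}\le(2^n+1)\eps^4/144$ of \cite[Corollary 4.3]{BCO26} is no longer needed.

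The overhead over $\eps^{-2}$ is necessary, up to the constant in the exponent (see Theorem~\ref{thm:nonadaptive}).

\begin{theorem}[Hardness for non-adaptive testers -- Informal]\label{inf:nonadaptive}
Let $\eps$ be below an absolute constant, and put $\ell=\log_2(1/\eps)$. Let $1\le k\le\ell$ and $n\ge3\sqrt{k\ell}$. Every non-adaptive incoherent tester for $\mathcal T_k(\eps)$, even with ancillas, has
$N,\,T\ge\eps^{-2}\cdot2^{\sqrt{k\ell}/4}$.
\end{theorem}

In particular, already for $k=1$, such testers cannot come within a polylogarithmic factor of the coherent evolution time $O(\eps^{-2})$. Once $k$ is a large multiple of $\log(1/\eps)$, we can determine the complexity up to constant factors and allow adaptivity (see Theorem~\ref{thm:adaptive}).

\begin{theorem}[Hardness for adaptive testers -- Informal]\label{inf:adaptive}
Let $\eps$ be below an absolute constant, $k\ge8\log_2(1/\eps)$, and $n\ge2k$. Every incoherent tester for $\mathcal T_k(\eps)$, even an adaptive one with ancillas, has $N=\Omega(\eps^{-4})$ and $T=\Omega(\eps^{-3})$.
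\end{theorem}

So the tester of \cite{BCO26} is optimal for large $k$, and no incoherent tester improves on it uniformly in $k$.

Theorem~\ref{inf:upper} also applies to exponentially small $\eps$, and this has a consequence for distances in operator norm. There, \cite[Theorem 3.1]{BCO26} proves an ancilla-free incoherent lower bound of $\Omega(2^n/n)$ queries for $k=O(n/\log n)$. Corollary~\ref{cor:op} shows that $2^{n+o(n)}$ queries suffice at constant accuracy.

\subsection{Related work}

\paragraph{Hamiltonian locality testing.}
The table lists the bounds known to us for testers that use only forward evolution. The earlier bounds hold uniformly in $k$.
\begin{center}
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{lcccc}
\hline
 & Coherent & Ancillas & Queries & Evolution time\\
\hline
\cite{BCO26} & no & no & $O(\eps_2^{-1}\Delta^{-3})$ & $O(\eps_2^{-1/2}\Delta^{-5/2})$\\
\cite{ADE25} & no & yes & $O(\Delta^{-4})$ & $O(\Delta^{-3})$\\
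\cite{KL25} & yes & yes & $O(\eps_2^{1/2}\Delta^{-7/2})$ & $O(\eps_2^{1/2}\Delta^{-5/2})$\\
\cite{KK26} & yes & yes & $\tilde O(\eps_2^{-1}\Delta^{-3})$ & $\tilde O(\Delta^{-2})$\\
Here, for $k=o(\log\frac1\Delta)$ & no & no & $\Delta^{-2-o(1)}$ & $\Delta^{-2-o(1)}$\\
\hline
\end{tabular}
\end{center}
Escudero Guti\'errez, Lee, and Zur \cite{ELZ26} and Allen, Caro, Chen, Gur, and Lowe \cite{ACC26} showed that forward-only testers need $T=\Omega(\min\{\eps^{-2},2^{n/2}/\eps\})$. With time reversal, $T=\Theta(1/\Delta)$ \cite{KL25}. We know of no earlier lower bound above $\eps^{-2}$ for incoherent testers in this norm.

\paragraph{Hamiltonian learning with and without control.}
The role of control in learning is studied in \cite{DOS24,ZG26,GMC26}. Learning does not directly give a tester with $n$-independent cost, because learning a general Hamiltonian in normalized Frobenius norm is exponentially hard \cite{BCO26}. We do borrow several tools from this area. Polynomial extrapolation of short-time data is used in \cite{SMD24,Car24}. Energy differences between product states are measured with GHZ-type states, under coherent control, in \cite{MFPT24}. Hypercontractivity is used for certifying local Hamiltonians in \cite{BCE26}. Our signed weighting of flip counts comes from the Pauli channel estimator of Flammia and O'Donnell \cite{FO21}.

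\paragraph{Classical testing and single-copy lower bounds.}
Iterated differences are the standard way of testing low degree \cite{RS96,AKK05}, and we choose their directions by colour coding \cite{AYZ95}. Haar-random reflections appear as hard instances in \cite{BCL20,BCO26}. The difficulty of aligning non-adaptive measurements with an unknown basis is also exploited in \cite{SST26}. Bounding mutual information by Fisher information through a log-Sobolev inequality is a known method, see \cite{ALPC19}. Chain rules for the Hellinger distance go back to \cite{Jay09}.

\subsection{Techniques and proof overview}

\paragraph{Upper bound.}
The tester of \cite{BCO26} looks for transitions that no Pauli string of weight at most $k$ can cause. A Hamiltonian far from $k$-local causes them with amplitude $\eps t$. A $k$-local one can cause them with amplitude $t^2$, which forces $t\lesssim\eps$. We raise the threshold from $k$ to $Lk$. A $k$-local Hamiltonian crosses it only at order $t^{L+1}$, so we can take $t\approx\eps^{1/L}$, at a cost of about $\eps^{-2-2/L}$ queries.

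This misses the weights between $k+1$ and $Lk$. We detect those with a signal that is linear in $H$. In a product basis, the diagonal of a $k$-local Hamiltonian is a polynomial of degree at most $k$, so its $(k+1)$-fold differences vanish. GHZ states measure such differences, and a term of weight $w$ is attenuated in them only by $2^{-O(w)}$. The two tests together cost $2^{O(Lk)}\eps^{-2-2/L}$, and we take $L\approx\sqrt{\log(1/\eps)/k}$. For tolerance, we weight the two statistics so that every term of weight above $k$ is counted exactly once.

\paragraph{Lower bounds.}
The null Hamiltonian $K$ is a sum of random reflections on $L$ blocks of $k$ qubits. The alternative is $\ee^{\ii\theta G}K\ee^{-\ii\theta G}$, where $G$ is a random reflection on all $Lk$ qubits and $\theta\approx\eps$. The two evolutions stay $O(\theta)$-close at all times. We show that an incoherent tester with a small budget cannot tell whether a hidden Haar-random unitary is fixed or is redrawn for each experiment. Once $G$ is redrawn, the first-order signal disappears. What remains is noise of mass $O(\theta^2)$, which is easy to see only on outcomes that are very unlikely under $K$. A small-ball estimate shows that a non-adaptive tester rarely has such outcomes. For large $k$ we can redraw $K$ as well, and this handles adaptivity.

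\subsection{Directions for future work}

We have not determined the constant in the exponent $\Theta(\sqrt{k\log(1/\eps)})$. We also do not know whether adaptivity removes this overhead for constant $k$. Finally, our upper bound uses that locality depends only on the Pauli weight. It would be interesting to treat other properties covered by \cite{BCO26}, such as having a given interaction graph.

\section{Preliminaries}

\subsection{Notation and basic definitions}

The letters $c$ and $C$ denote positive absolute constants that may change from line to line. \emph{All Schatten norms are normalized}: for a $d\times d$ matrix, $\|M\|_p=(\Tr|M|^p/d)^{1/p}$, and $\|M\|_\infty$ is the operator norm. The Pauli coefficients are $\hat M(P)=\Tr(PM)/d$, so $\|M\|_2^2=\sum_P|\hat M(P)|^2$. We write $M_{\le k}$ and $M_{>k}$ for the parts of weight at most $k$ and above $k$. Thus $\eta=\|H_{>k}\|_2$. We set $0^0=1$.

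For non-negative vectors $p,q$, let $\hel(p,q)^2=\sum_y(\sqrt{p(y)}-\sqrt{q(y)})^2$. Then $\hel$ is a metric and $\hel^2$ is jointly convex. For probability distributions, $\TV\le\hel$. We will use
\begin{equation}\label{eq:sqrt}
(\sqrt{p+v}-\sqrt p)^2\le\min\{v,\,v^2/p\}\qquad(p,v\ge0).
\end{equation}

\begin{fact}[Hypercontractivity \cite{MO10}]\label{fact:hyper}
If $K$ is Hermitian and $k$-local and $q\ge2$, then $\|K\|_q\le(q-1)^{k/2}\|K\|_2$.
\end{fact}

\subsection{Haar-random unitaries}

All dimensions are powers of two. A \emph{random reflection} on $\mathbb C^d$ is $R=VOV^\dagger$, where $V$ is Haar-random in $\SU(d)$ and $O$ is a traceless diagonal matrix with entries $\pm1$. It satisfies $R^2=\dI$. Invariance under Pauli and Clifford conjugation gives
\begin{equation}\label{eq:moments}
\E R=0,\qquad \E\,\hat R(P)\hat R(Q)=\frac{\mathbf 1(P=Q)}{d^2-1}\quad(P,Q\ne\dI).
\end{equation}

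Let $\mathcal G=\SU(d_1)\times\dots\times\SU(d_m)$, with Haar measure $\mu$. For a traceless Hermitian $X$ on the $j$-th factor, let $\partial^{(j)}_X$ be the derivative along $V_j\mapsto\ee^{\ii uX}V_j$ at $u=0$. We give this tangent vector the length $d_j\|X\|_2$, which is at least $\sqrt{d_j}\|X\|_\infty$, and we use the product metric. Then
\begin{equation}\label{eq:grad}
|\nabla f|^2=\sum_{j=1}^m d_j^{-2}\sum_{P\ne\dI}|\partial^{(j)}_Pf|^2.
\end{equation}
The Ricci form of $\SU(d)$ is $\frac d2\Tr X^2=\frac12(d\|X\|_2)^2$, so $\mathcal G$ has Ricci curvature $1/2$. The theorems of Bakry--\'Emery and Otto--Villani therefore give the following.

\begin{fact}[\cite{BE85,OV00}]\label{fact:curv}
For Lipschitz $f$, smooth $g\ge0$, and probability measures $\nu$ on $\mathcal G$,
\[
\text{(a) }\Var_\mu f\le2\,\E_\mu|\nabla f|^2,\quad
\text{(b) }\Ent_\mu g\le\E_\mu\frac{|\nabla g|^2}{g},\quad
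\text{(c) }\mathcal W_2(\nu,\mu)^2\le4\KL(\nu\|\mu).
\]
Here $\Ent g=\E[g\ln g]-\E g\ln\E g$, the integrand in (b) is $0$ where $g=0$, and $\mathcal W_2$ is the quadratic Wasserstein distance for the geodesic metric.
\end{fact}

\begin{fact}[\cite{Bar01,CW01}]\label{fact:small}
Let $R$ be a random reflection, $M$ Hermitian, $z\in\mathbb R$, and $\xi=z+\Tr(MR)$. Then $\E|\xi|^{-1/2}\le C(\E\xi^2)^{-1/4}$.
\end{fact}

This combines two published results. For Hermitian $B$ with simple spectrum, the eigenvalues of the leading principal submatrices of $VBV^\dagger$ are jointly uniform on a convex polytope \cite{Bar01}. We may take $M$ diagonal, and then $\Tr(MVBV^\dagger)$ is a linear function of these eigenvalues. So its law is log-concave, and this persists in the limit $B\to O$. Finally, a non-zero real log-concave variable satisfies $\mathbb P(|\xi|\le u(\E\xi^2)^{1/2})\le Cu$ for all $u>0$, by the degree-one case of \cite{CW01}. Integrating gives the claim.

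\subsection{Types of strategies}

We follow the terminology of \cite{BCO26}. An \emph{incoherent} tester performs $N$ experiments. In each, it prepares a state of the system and an ancilla, applies $\ee^{-\ii tH}\otimes\dI$ once, and measures a POVM with finitely many outcomes. Only the outcome is kept. The tester is \emph{ancilla-free} if the ancilla is trivial. It is \emph{non-adaptive} if the experiments depend only on its internal randomness and not on earlier outcomes. The sequence of outcomes is the \emph{transcript}. We require $\sum_it_i\le T$ along every transcript.

\section{Lower bounds for Hamiltonian locality testing}

In this section we prove the following two theorems. In both, $w_0$ is an absolute constant and ancillas are allowed.

\begin{theorem}\label{thm:nonadaptive}
Let $L\ge2$ be an integer with $w_0\le Lk\le n$, and let $\eps\le1/(16\sqrt L)$. Every non-adaptive incoherent tester for $\mathcal T_k(\eps)$ satisfies
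\[
\min\{N,T\}\ge\frac{c}{L^2\eps^2}\min\{2^{Lk/2},\,\eps^{-1/L}\}.
\]
\end{theorem}

\begin{theorem}\label{thm:adaptive}
Let $w_0\le2k\le n$ and $\eps\le1/23$. Every incoherent tester for $\mathcal T_k(\eps)$ satisfies
\[
N\ge c\min\{\eps^{-4},2^{k/2}\}\qquad\text{and}\qquad T\ge c\min\{\eps^{-3},2^{k/2}\}.
\]
\end{theorem}

Theorem~\ref{inf:adaptive} follows at once. For Theorem~\ref{inf:nonadaptive}, take $L=\lceil2\sqrt{\ell/k}\rceil\le3\sqrt{\ell/k}$. The bound is then at least $c\,\eps^{-2}2^{\sqrt{k\ell}/3}/\ell$, which exceeds $\eps^{-2}2^{\sqrt{k\ell}/4}$ for large $\ell$.

\subsection{The distinguishing problem}

Put $w=Lk$, $d=2^k$, $D=2^w$, and $\theta=4\sqrt L\,\eps\le1/4$. Split $w$ of the qubits into $L$ blocks of size $k$, and regard the other qubits as part of the ancilla. Let $R_j$ be a random reflection on block $j$, and let $G$ be a random reflection on all $w$ qubits, all independent. For strengths $\lambda_j\in[\frac1{2L},\frac1L]$ specified later, consider
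\[
\mathcal H_0:\ H=K:=\sum_{j=1}^L\lambda_jR_j
\qquad\text{vs.}\qquad
\mathcal H_1:\ H=WKW^\dagger,\quad W:=\cos\theta\,\dI+\ii\sin\theta\,G.
\]
The matrix $W=\ee^{\ii\theta G}$ is unitary. Both Hamiltonians are traceless with operator norm at most $1$, and $K$ is $k$-local.

\begin{lemma}\label{lem:far}
If $w\ge w_0$, then for every $K$ we have $\|(WKW^\dagger)_{>k}\|_2\ge\eps$ with probability at least $0.99$ over $G$.
\end{lemma}

\begin{proof}
Let $\sigma=\|K\|_2=(\sum_j\lambda_j^2)^{1/2}\ge1/(2\sqrt L)$ and $\xi=\|[G,K]_{>k}\|_2$. Every non-identity Pauli string anticommutes with half of all strings. So \eqref{eq:moments} gives
\[
\E\|[G,K]\|_2^2=\frac{1}{D^2-1}\sum_P\|[P,K]\|_2^2=\frac{2D^2\sigma^2}{D^2-1}\ge2\sigma^2 .
\]
The coefficient of $Q$ in $[G,K]$ is $\Tr(G[K,Q])/D$. Its mean square is at most $4\sigma^2/(D^2-1)$. By Hoeffding's inequality, at most $\ee^{-w/8}D^2$ strings have weight at most $k\le w/2$. Hence $\E\xi^2\ge(2-8\ee^{-w/8})\sigma^2$.

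The derivative of $[G,K]$ in direction $X$ has $2$-norm at most $4\|X\|_2$. Thus $\xi$ is $(4/D)$-Lipschitz, and $\Var\xi\le32/D^2$ by Fact~\ref{fact:curv}(a). Since $\sigma^2\ge1/(4w)$, Chebyshev's inequality gives $\xi\ge\sigma$ with probability at least $0.99$ once $w$ is large. Finally,
\[
WKW^\dagger=\cos^2\theta\,K+\ii\sin\theta\cos\theta\,[G,K]+\sin^2\theta\,GKG .
\]
When $\xi\ge\sigma$, the part of weight above $k$ has norm at least $\sigma\sin\theta(\cos\theta-\sin\theta)\ge\sigma\theta/2\ge\eps$.
\end{proof}

The acceptance probabilities of a correct tester under $\mathcal H_0$ and $\mathcal H_1$ therefore differ by at least $0.3$. We fix its internal randomness so that this remains true. We may also purify its inputs and refine its POVMs to rank one. From now on the tester is of this form, and its transcript distributions satisfy
\begin{equation}\label{eq:lecam}
\TV(\sP_{\mathcal H_0},\sP_{\mathcal H_1})\ge0.3 .
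\end{equation}

For an experiment with input $\ket\psi$ and POVM $\{\ket{\phi_y}\bra{\phi_y}\}_y$, and for an operator $B$ on $w$ qubits, write
\[
a_y(B)=\bra{\phi_y}B\otimes\dI\ket\psi=\Tr(M_yB).
\]
This defines the matrices $M_y$. We have
\begin{equation}\label{eq:amp}
\sum_y|a_y(B)|^2\le\|B\|_\infty^2,\qquad
\pi(y):=\|M_y\|_2^2=\frac1{D^2}\sum_P|a_y(P)|^2 .
\end{equation}
Thus $\pi$ is a probability distribution, namely the outcome distribution after a uniformly random Pauli string. Outcomes with $\pi(y)=0$ never occur, and we discard them.

The next lemma describes a single experiment after averaging over $G$.

\begin{lemma}\label{lem:one}
Let $U$ be a fixed or random unitary, independent of $G$. Suppose that $\|U-z\dI\|_\infty\le s$ always holds, for some $z\in\mathbb C$.
\begin{enumerate}
\item[(a)] Derivatives with respect to the Haar unitary defining $G$ satisfy $\|\partial_X(WUW^\dagger)\|_\infty\le4\theta s\|X\|_\infty$.
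\item[(b)] The distributions $p(y)=\E_U|a_y(U)|^2$ and $q(y)=\E_{U,G}|a_y(WUW^\dagger)|^2$ satisfy
\[
\hel(p,q)\le2\theta^2s+\hel(p,\ p+32\theta^2s^2\pi).
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Let $E=U-z\dI$, so that $WUW^\dagger=z\dI+WEW^\dagger$. Then
\[
\partial_X(WUW^\dagger)=\sin\theta\,\big(WE[X,G]-[X,G]EW^\dagger\big).
\]
This is a sum of four terms $BXB'$, with $B,B'$ independent of $X$ and $\|B\|_\infty\|B'\|_\infty\le\theta s$. That proves (a). It also shows that $\partial_Xa_y(WUW^\dagger)=\Tr(XM')$ for a matrix $M'$ with $\|M'\|_2\le4\theta s\|M_y\|_2$. By \eqref{eq:grad}, the squared gradient of $a_y(WUW^\dagger)$ is at most $\|M'\|_2^2$. Applying Fact~\ref{fact:curv}(a) to real and imaginary parts gives
\[
v(y):=\E_U\Var_Ga_y(WUW^\dagger)\le32\theta^2s^2\pi(y).
\]
As $\E G=0$, the mean $\bar U=\E_GWUW^\dagger$ equals $U+\sin^2\theta\,(\E_G[GEG]-E)$. So $\|\bar U-U\|_\infty\le2\theta^2s$.

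Now $q=p'+v$, where $p'(y)=\E_U|a_y(\bar U)|^2$. Adding the same non-negative vector to both arguments does not increase $\hel$. Hence
\[
\hel(p,q)\le\hel(p,p+v)+\hel(p+v,p'+v)\le\hel(p,p+v)+\hel(p,p').
\]
By the reverse triangle inequality in $L^2$ and \eqref{eq:amp}, $\hel(p,p')^2\le\E_U\sum_y|a_y(\bar U-U)|^2\le(2\theta^2s)^2$.
\end{proof}

\subsection{Redrawing the hidden unitaries}

To pass from experiments to transcripts, we use a weak chain rule. Its proof is in Appendix~\ref{app:deferred}.

\begin{lemma}\label{lem:chain}
Let $\sP,\sQ$ be transcript distributions. Let $\hel_i$ be the distance $\hel$ between their conditional distributions for the $i$-th outcome, as a function of the earlier outcomes. If $\E_{\sP}\sum_i\hel_i^2\le\beta$, then $\TV(\sP,\sQ)\le2\beta^{1/3}$.
\end{lemma}

\begin{lemma}\label{lem:redraw}
Let $\mathcal G$ have $m\le3$ factors, each of dimension $d_j\ge d_0$. Let $U_{V,t}$ be unitaries depending smoothly on $V\in\mathcal G$, with $\|\partial^{(j)}_XU_{V,t}\|_\infty\le\delta(t)\|X\|_\infty$ for all $V,j,X$. Consider a possibly adaptive incoherent tester querying $U_{V,t}$, with $\sum_i\delta(t_i)^2\le B$ along every transcript. Let $\sP$ be its transcript distribution when $V\sim\mu$ is drawn once. Let $\bar\sP$ be the distribution when $V$ is redrawn for each experiment. Then
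\[
\TV(\sP,\bar\sP)\le C\,(B^2/d_0)^{1/3}.
\]
\end{lemma}

\begin{proof}
Consider one experiment of duration $t$, with outcome distribution $q_V(y)=|a_y(U_{V,t})|^2$. By \eqref{eq:grad} and \eqref{eq:amp},
\begin{equation}\label{eq:fisher}
\sum_{y:\,q_V(y)>0}\frac{|\nabla q_V(y)|^2}{q_V(y)}\le4\sum_y|\nabla a_y(U_{V,t})|^2\le4m\,\delta(t)^2 .
\end{equation}
A unit tangent vector $(X_1,\dots,X_m)$ has $\sum_j\|X_j\|_\infty\le\sqrt{m/d_0}$. So \eqref{eq:amp} also gives
\[
\hel(q_V,q_{V'})\le\|U_{V,t}-U_{V',t}\|_\infty\le\delta(t)\sqrt{m/d_0}\ \mathrm{dist}(V,V').
\]
We square this and average over an optimal coupling of $\nu$ and $\mu$. Joint convexity and Fact~\ref{fact:curv}(c) yield, for every $\nu$,
\begin{equation}\label{eq:transport}
\hel(\E_{V\sim\nu}q_V,\ \E_{V\sim\mu}q_V)^2\le\frac{4m}{d_0}\,\delta(t)^2\KL(\nu\|\mu).
\end{equation}

Let $\sP_V$ be the transcript distribution for fixed $V$, and let $\nu_i$ be the posterior of $V$ after $i$ experiments. The vector $\nabla\ln\sP_V$ is the sum of the vectors $\nabla\ln q_V$ of the individual experiments. Under $\sP_V$, each summand has conditional mean zero given the past. Indeed, $\sum_y\nabla q_V(y)=0$, and $\nabla q_V(y)=0$ wherever $q_V(y)=0$. So the summands are orthogonal, and \eqref{eq:fisher} gives $\E_{\sP_V}|\nabla\ln\sP_V|^2\le4mB$. Applying Fact~\ref{fact:curv}(b) to $V\mapsto\sP_V(\mathbf y)$ for each transcript $\mathbf y$, we get
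\[
\E_{\sP}\KL(\nu_N\|\mu)=\sum_{\mathbf y}\Ent_\mu\sP_V(\mathbf y)\le4mB .
\]

Given the past, the $i$-th outcome has distribution $\E_{\nu_{i-1}}q_V$ under $\sP$ and $\E_\mu q_V$ under $\bar\sP$. The time $t_i$ is determined by the past, and $\nu_{i-1}$ is the conditional mean of $\nu_N$. By \eqref{eq:transport} and convexity of $\KL$,
\[
\E_{\sP}\sum_i\hel_i^2
\le\frac{4m}{d_0}\,\E_{\sP}\sum_i\delta(t_i)^2\KL(\nu_{i-1}\|\mu)
\le\frac{4m}{d_0}\,\E_{\sP}\Big[\KL(\nu_N\|\mu)\sum_i\delta(t_i)^2\Big]
\le\frac{16m^2B^2}{d_0}.
\]
Now apply Lemma~\ref{lem:chain}.
\end{proof}

\subsection{Non-adaptive setting}

Here the strengths $\lambda_j$ are independent and uniform on $[\frac1{2L},\frac1L]$. The following estimate says that an outcome fixed in advance rarely has a tiny amplitude under $\mathcal H_0$.

\begin{lemma}\label{lem:smallball}
Let $t>0$ and $s=\min\{1,t\}$. Every non-zero operator $M$ on $w$ qubits satisfies
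\[
\E_K\,|\Tr(M\ee^{-\ii tK})|^{-1/2}\le(CL/s)^{L/2}\,\|M\|_2^{-1/2}.
\]
\end{lemma}

\begin{proof}
First let $M$ act on one block, and put
\[
f=\Tr(M\ee^{-\ii t\lambda R})=\cos(\lambda t)\Tr M-\ii\sin(\lambda t)\Tr(MR).
\]
By \eqref{eq:moments},
\[
\E_R|f|^2=d^2\cos^2(\lambda t)|\hat M(\dI)|^2+\frac{d^2\sin^2(\lambda t)}{d^2-1}\sum_{P\ne\dI}|\hat M(P)|^2\ge\frac{\sin^2(2\lambda t)}4\|M\|_2^2 .
\]
The real or the imaginary part of $f$ carries at least half of this second moment, and Fact~\ref{fact:small} applies to it. Hence $\E_R|f|^{-1/2}\le C|\sin(2\lambda t)|^{-1/2}\|M\|_2^{-1/2}$.

The angle $2\lambda t$ is uniform on $[u,2u]$, where $u=t/L$. If $u\le1$, its sine is at least $cu$. If $u>1$, the average of the locally integrable periodic function $|\sin|^{-1/2}$ over $[u,2u]$ is at most $C$. In both cases,
\begin{equation}\label{eq:oneblock}
\E_{\lambda,R}|f|^{-1/2}\le\Lambda\|M\|_2^{-1/2},\qquad\Lambda:=(CL/s)^{1/2}.
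\end{equation}

Let $U_j=\ee^{-\ii t\lambda_jR_j}$. We show by induction on $j$ that $\E|\Tr(M\,U_1\otimes\dots\otimes U_j)|^{-1/2}\le\Lambda^j$ whenever $M$ acts on $j$ blocks and $\|M\|_2=1$. Expand $M=\sum_PM_P\otimes P$ on the last block, omitting zero terms. Put
\[
f_P=\Tr(M_P\,U_1\otimes\dots\otimes U_{j-1})/\|M_P\|_2 .
\]
By \eqref{eq:oneblock}, the expectation over $U_j$ is at most
\[
\Lambda\Big(\sum_P\|M_P\|_2^2|f_P|^2\Big)^{-1/4}\le\Lambda\sum_P\|M_P\|_2^2\,|f_P|^{-1/2}.
\]
Here we used Jensen's inequality and $\sum_P\|M_P\|_2^2=1$. The induction hypothesis bounds $\E|f_P|^{-1/2}$ by $\Lambda^{j-1}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:nonadaptive}]
The experiments are fixed in advance, and we omit those of duration zero. Let $s_i=\min\{1,t_i\}$ and $S=\sum_is_i\le\min\{N,T\}$. For fixed $K$, let $\sP_K$ and $\sQ_K$ be the transcript distributions under $\mathcal H_0$ and $\mathcal H_1$. Let $\bar\sQ_K$ be the version of $\sQ_K$ in which $G$ is redrawn for each experiment.

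Lemma~\ref{lem:one} applies to $U=\ee^{-\ii tK}$ with $s=\min\{1,t\}$, taking $z=1$ if $t\le1$ and $z=0$ otherwise. By part (a), we can use Lemma~\ref{lem:redraw} with $\mathcal G=\SU(D)$ and $B=16\theta^2S$. This gives
\begin{equation}\label{eq:na1}
\TV(\sQ_K,\bar\sQ_K)\le C(\theta^4S^2/D)^{1/3}.
\end{equation}

Next, consider one experiment. Let $p_K$ and $q_K$ be its outcome distributions under $\sP_K$ and $\bar\sQ_K$, and let $v=32\theta^2s^2\pi$. Since $M_y$ does not depend on $K$, Lemma~\ref{lem:smallball} gives $\E_K(\pi(y)/p_K(y))^{1/4}\le(CL/s)^{L/2}$. By \eqref{eq:sqrt},
\begin{align*}
\E_K\hel(p_K,p_K+v)^2&\le\sum_yv(y)\,\E_K\min\big\{1,(v(y)/p_K(y))^{1/4}\big\}\\
&\le C\theta^2s^2\min\big\{1,(CL\theta^{1/L}/s)^{L/2}\big\}
\ \le\ CL\,\theta^{2+1/L}s .
\end{align*}
The last step uses $\min\{1,x^{L/2}\}\le x$ for $L\ge2$. By Lemma~\ref{lem:one}(b), the same bound holds for $\E_K\hel(p_K,q_K)^2$ with a larger constant. Lemma~\ref{lem:chain} and Jensen's inequality now give
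\begin{equation}\label{eq:na2}
\E_K\TV(\sP_K,\bar\sQ_K)\le C(L\,\theta^{2+1/L}S)^{1/3}.
\end{equation}

By \eqref{eq:lecam} and convexity, the right-hand sides of \eqref{eq:na1} and \eqref{eq:na2} add up to at least $0.3$. Therefore $S\ge c\,\theta^{-2}\min\{\sqrt D,\ \theta^{-1/L}/L\}$. It remains to substitute $\theta=4\sqrt L\,\eps$ and note that $(4\sqrt L)^{1/L}\le C$.
\end{proof}

\subsection{Adaptive setting}

\begin{proof}[Proof of Theorem~\ref{thm:adaptive}]
Take $L=2$ and $\lambda_1=\lambda_2=1/2$. Then
\[
U=\ee^{-\ii tK}=\bigotimes_{j=1}^2\big(\cos\tfrac t2\,\dI-\ii\sin\tfrac t2\,R_j\big).
\]
Put $s=s(t)=2|\sin(t/2)|\le\min\{2,t\}$. We have $\|U-\cos^2(t/2)\dI\|_\infty\le s$. With $S=\min\{N,T\}$, we also have $\sum_is(t_i)^2\le4S$ along every transcript.

We first redraw all three reflections. Derivatives of $U$ with respect to the unitary defining $R_j$ have norm at most $s\|X\|_\infty$. By Lemma~\ref{lem:one}(a) and $\theta\le1/4$, the same bound holds for all derivatives of $WUW^\dagger$. So Lemma~\ref{lem:redraw} applies under both hypotheses, with $d_0=d$ and $B=4S$. Redrawing $R_1,R_2,G$ for each experiment thus changes each transcript distribution by at most $C(S^2/d)^{1/3}$ in total variation.

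After redrawing, an experiment has the outcome distributions $p$ and $q$ of Lemma~\ref{lem:one}(b). By \eqref{eq:moments},
\[
p(y)=\sum_{P_1,P_2}\omega(P_1)\omega(P_2)\,|a_y(P_1\otimes P_2)|^2,
\]
where $\omega(\dI)=\cos^2(t/2)$ and $\omega(P)=\sin^2(t/2)/(d^2-1)$ for $P\ne\dI$. Split $\pi=\pi'+\pi''$, where $\pi'$ collects the terms of \eqref{eq:amp} with $P_1\ne\dI$ and $P_2\ne\dI$. Then $p\ge s^4\pi'/16$ and $\sum_y\pi''(y)\le2/d^2$. By \eqref{eq:sqrt},
\[
\hel(p,\ p+32\theta^2s^2\pi')^2\le C\min\{\theta^2s^2,\theta^4\}.
\]
Adding $32\theta^2s^2\pi''$ to the second argument changes $\hel$ by at most $8\theta s/d$. Since $\theta^4s^2\le4\min\{\theta^2s^2,\theta^4\}$, Lemma~\ref{lem:one}(b) gives
\[
\hel(p,q)^2\le C\min\{\theta^2s^2,\theta^4\}+Cs^2/d^2\le C\min\{\theta^3t,\theta^4\}+Cs^2/d^2 .
\]
This holds for every experiment, so we may sum it along any transcript. Lemma~\ref{lem:chain} and \eqref{eq:lecam} yield
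\[
0.3\le C(S^2/d)^{1/3}+C\big(\min\{\theta^3T,\theta^4N\}+S/d^2\big)^{1/3}.
\]
Hence either $S\ge c\sqrt d$, or both $T\ge c\,\theta^{-3}$ and $N\ge c\,\theta^{-4}$. As $\theta=4\sqrt2\,\eps$ and $d=2^k$, this is the claim.
\end{proof}

\section{Upper bounds for Hamiltonian locality testing}

We now prove Theorem~\ref{inf:upper}. It is the case $L=\max\{2,\lceil\sqrt{\log_2(1/\Delta)/k}\,\rceil\}$ of the following result.

\begin{theorem}\label{thm:upper}
Let $1\le k\le n$, let $0\le\eps_1<\eps_2\le1$, and let $L\ge2$ be an integer. Algorithm~\ref{alg} is ancilla-free, incoherent, and non-adaptive, and it solves $\mathcal T_k(\eps_1,\eps_2)$ with
\[
N\le2^{O(Lk)}\Delta^{-2-2/L}\qquad\text{and}\qquad T\le2^{O(Lk)}\Delta^{-2-1/L}.
\]
Each experiment uses $O(n)$ Clifford gates and single-qubit Pauli measurements. The classical processing takes $O(nN)$ arithmetic operations.
\end{theorem}

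\begin{corollary}[Operator norm]\label{cor:op}
An ancilla-free, incoherent, non-adaptive tester can decide whether $H$ is $k$-local or $\eps$-far from $k$-local in operator norm with
\[
N,\,T\le2^n\eps^{-2}\cdot2^{O(\sqrt{k(n+\log(1/\eps))})}.
\]
\end{corollary}

\begin{proof}
In the second case $\|H_{>k}\|_\infty\ge\eps$, so $\eta\ge2^{-n/2}\eps$. Apply Theorem~\ref{inf:upper} with $\eps_1=0$ and $\eps_2=2^{-n/2}\eps$.
\end{proof}

\subsection{Splitting the distance to locality}

Set $r=Lk$ and $m=k+1\le r$, and let $\rho_j=j/r$ for $0\le j\le r$. For integers $w\ge0$, define
\[
\kappa(w)=2^{-m}\sum_{i=0}^m(-1)^i\binom mi\Big(1-\frac im\Big)^w .
\]
By inclusion--exclusion, $2^m\kappa(w)$ is the probability that a uniformly random map $[w]\to[m]$ is onto. So $\kappa(w)=0$ for $w\le k$, and $\kappa(w)\ge2^{-m}m!/m^m\ge(2\ee)^{-m}$ for $w>k$.

\begin{lemma}\label{lem:split}
There are reals $c_0,\dots,c_r$, a function $\varphi:\{0,1,2,\dots\}\to\mathbb R$, and a number $1\le A\le2^{O(r)}$ with the following properties. Put
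\[
\gamma(w)=3^{-w}\kappa(w)\sum_{j=0}^rc_j\rho_j^w,\qquad \beta(w)=\E_{F\sim\Bin(w,2/3)}\,\varphi(F).
\]
\begin{enumerate}
\item[(a)] $\beta(w)+\gamma(w)=\mathbf 1(w>k)$ for all $w\ge0$.
\item[(b)] $\varphi(f)=0$ for $f\le r$.
\item[(c)] $|\varphi(f)|\le A$ for all $f$, and $(r+1)|c_j|\le A$ for all $j$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let the $c_j$ solve the Vandermonde system in which $\sum_jc_j\rho_j^w$ equals $0$ for $0\le w\le k$ and $3^w/\kappa(w)$ for $k<w\le r$. Then $\gamma(w)=\mathbf 1(w>k)$ for $w\le r$. The inverse Vandermonde matrix consists of the coefficients of the Lagrange polynomials $\prod_{i\ne j}(x-\rho_i)/(\rho_j-\rho_i)$. The absolute coefficients of the $j$-th polynomial sum to at most $2^rr^r/(j!(r-j)!)$. Therefore
\[
\sum_j|c_j|\le3^r(2\ee)^m\cdot\frac{4^rr^r}{r!}\le2^{O(r)}.
\]
Expanding $\kappa$, we can write $\gamma(w)=\sum_ib_iz_i^w$, with $z_i\in[0,\frac13]$ and $\sum_i|b_i|\le\sum_j|c_j|$.

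For $F\sim\Bin(w,2/3)$ and every $z$, we have $\E\big(\frac{3z-1}2\big)^F=z^w$. Comparing coefficients of $z^j$ shows that $e_j(f)=\binom fj3^j(-1)^{f-j}2^{-f}$ satisfies $\E\,e_j(F)=\mathbf 1(w=j)$. Define
\[
\varphi(f)=1-\sum_{j=0}^ke_j(f)-\sum_ib_i\Big(\frac{3z_i-1}2\Big)^f .
\]
Then (a) holds. So does (c), because $|e_j(f)|\le3^j$ and $|3z_i-1|\le1$. By (a), $\beta(w)=0$ for $w\le r$. Now $\beta(w)$ is a linear combination of $\varphi(0),\dots,\varphi(w)$ in which $\varphi(w)$ has a positive coefficient. So (b) follows by induction.
\end{proof}

By (a), $\eta^2=\Sigma_\beta+\Sigma_\gamma$, where
\[
\Sigma_\beta=\sum_P\beta(|P|)\alpha_P^2,\qquad\Sigma_\gamma=\sum_P\gamma(|P|)\alpha_P^2 .
\]
We estimate these two sums with two kinds of experiments.

\subsection{The tester}

For $b\in\{X,Y,Z\}^n$ and $x\in\{\pm1\}^n$, let $\ket{b,x}$ be the product state whose $i$-th qubit is the eigenstate of $b_i$ with eigenvalue $x_i$. Let $h_b(x)=\bra{b,x}H\ket{b,x}$. For $S\subseteq[n]$, let $x^S$ be $x$ with the signs in $S$ reversed.

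\paragraph{The experiment $\Flip(t)$.}
Draw $b$ and $x$ uniformly. Prepare $\ket{b,x}$, evolve for time $t$, and measure $b_i$ on each qubit $i$. Output $\varphi(F)$, where $F$ is the number of qubits whose outcome differs from $x_i$.

\paragraph{The experiment $\Cat_{b,x,x'}(t)$.}
If $x=x'$, output $0$. Otherwise, prepare $(\ket{b,x}+\ket{b,x'})/\sqrt2$ and evolve for time $t$. Then measure a signed Pauli string $Q$ satisfying
\[
Q\ket{b,x}=\ii\ket{b,x'},\qquad Q\ket{b,x'}=-\ii\ket{b,x},
\]
and output the result $\pm1$. To find $Q$, conjugate by single-qubit Clifford gates so that the states $\ket{b,\cdot}$ become the computational basis. If $x'=x^S$ and $i_0\in S$, then $Q=\ii\,(\prod_{i\in S}X_i)\,x_{i_0}Z_{i_0}$ works.

\paragraph{Extrapolation to time zero.}
Fix the parameters
\[
\tau=\frac{\Delta^{1/L}}{2LA\,3^r},\qquad
N_1=\Big\lceil\frac{8000A^2\eps_2^2}{\Delta^2}\Big\rceil,\qquad
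N_2=\Big\lceil\frac{16^L}{\tau^2\eps_2^2}\Big\rceil .
\]
For an experiment $\mathcal E(t)$ and $a\in\{1,2\}$, let $\Ext_a(\mathcal E)$ be the average of $N_2$ independent copies of
\[
\sum_{j=1}^{2L}(-1)^{j-1}\binom{2L}j\frac{\mathcal E(j\tau)}{(j\tau)^a},
\]
where every term uses a new run of the experiment.

\begin{algorithm}[ht]
\caption{Incoherent tolerant locality testing}\label{alg}
\For{$u\gets1$ \KwTo $N_1$}{
Draw $b$, $x$, and $j\in\{0,\dots,r\}$ uniformly\;
Draw $y$ by setting $y_i=x_i$ with probability $(1+\rho_j)/2$ and $y_i=-x_i$ otherwise, independently for each $i$\;
Give each qubit a uniform colour in $[m]$, and independently mark it with probability $1/2$\;
For $I\subseteq[m]$, let $S_I$ be the set of marked qubits with colour in $I$\;
\For{$z=x$ and $z=y$, with separate runs}{
$\hat D_z\gets2^{-m}\sum_{I\subseteq[k]}(-1)^{|I|}\,\Ext_1\big(\Cat_{b,\,z^{S_I},\,z^{S_{I\cup\{m\}}}}\big)$\;
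}
$Z_u\gets(r+1)c_j\hat D_x\hat D_y+\Ext_2(\Flip)$\;
}
Accept if and only if $Z:=\frac1{N_1}\sum_uZ_u\le\eps_2^2-\Delta\eps_2/2$\;
\end{algorithm}

\subsection{Analysis}

Put $\zeta=4(2\tau)^{2L}$ and $\bar\eta=\max\{\eta,\eps_2\}$. Since $L,r\ge2$, we have $2\tau\le\Delta^{1/L}/(18A)$, and hence
\begin{equation}\label{eq:zeta}
4A\zeta\le\Delta^2/8 .
\end{equation}

\begin{lemma}\label{lem:ext}
Suppose that $g(t)=\E\,\mathcal E(t)$ is smooth, that $|g^{(i)}(t)|\le A'2^i$ for all $i$ and $t$, and that $g(t)=g_0t^a+O(t^{a+1})$. Then
\[
|\E\,\Ext_a(\mathcal E)-g_0|\le A'\zeta,\qquad
\Var\Ext_a(\mathcal E)\le\eps_2^2\tau^2\max_{1\le j\le2L}\frac{\E\,\mathcal E(j\tau)^2}{(j\tau)^{2a}} .
\]
\end{lemma}

\begin{proof}
By Taylor's formula, $\tilde g(t):=g(t)/t^a=\int_0^1(1-u)^{a-1}g^{(a)}(ut)\,du$. So $\tilde g(0)=g_0$ and $|\tilde g^{(2L)}|\le A'2^{2L+2}$. Up to sign, the bias is $\sum_{j=0}^{2L}(-1)^j\binom{2L}j\tilde g(j\tau)$. This is a finite difference of order $2L$, so its modulus is at most $\tau^{2L}\sup|\tilde g^{(2L)}|\le A'\zeta$. The variance bound follows from independence and $\sum_j\binom{2L}j^2\le16^L$.
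\end{proof}

\begin{lemma}\label{lem:flip}
We have $|\E\,\Ext_2(\Flip)-\Sigma_\beta|\le A\zeta$ and $\Var\Ext_2(\Flip)\le4A^2\bar\eta^4$.
\end{lemma}

\begin{proof}
Let $U_t=\ee^{-\ii tH}$, and fix $b$. Let $U_t^{(S)}$ collect the Pauli terms of $U_t$ that anticommute with $b_i$ exactly for $i\in S$. It maps $\ket{b,x}$ to a multiple of $\ket{b,x^S}$. Averaging over $x$, the set of flipped qubits equals $S$ with probability $\|U_t^{(S)}\|_2^2$. Averaging also over $b$, we see that $F$ is distributed as $\Bin(|P|,2/3)$, where $P$ is drawn with probability $|\hat U_t(P)|^2$. Therefore
\[
g(t)=\E\,\Flip(t)=\sum_P\beta(|P|)\,|\hat U_t(P)|^2 .
\]
Since $\beta(0)=0$, we have $g(t)=\Sigma_\beta t^2+O(t^3)$. All time derivatives of $U_t$ have $2$-norm at most $1$, and $|\beta|\le A$. So $|g^{(i)}|\le A2^i$ by the Leibniz rule and Cauchy--Schwarz. Lemma~\ref{lem:ext} gives the bound on the bias.

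For the variance, Lemma~\ref{lem:split}(b) shows that $\E\,\Flip(t)^2\le A^2\|(U_t)_{>r}\|_2^2$. Let $K=H_{\le k}$, so that $\|K\|_2\le1$. By Duhamel's formula, $\|U_t-\ee^{-\ii tK}\|_2\le t\eta$. The Taylor polynomial of $\ee^{-\ii tK}$ of degree $L$ is $r$-local. By the spectral theorem and Fact~\ref{fact:hyper}, the remainder has $2$-norm at most
\[
t^{L+1}\|K\|_{2L+2}^{L+1}\le t^{L+1}(2L+1)^{k(L+1)/2}\le t\,(3^rt)^L .
\]
For $t\le2L\tau$, this is at most $t\Delta$. For these times we conclude that $\|(U_t)_{>r}\|_2\le t(\eta+\Delta)\le2t\bar\eta$. Lemma~\ref{lem:ext} now bounds the variance by $4A^2\eps_2^2\bar\eta^2$.
\end{proof}

For the second statistic we need a fourth-moment bound. It is proved by the usual induction for Bonami's lemma \cite{Bon70}.

\begin{lemma}\label{lem:fourth}
For Hermitian $B$ and uniformly random $b,x$, we have $\E\bra{b,x}B\ket{b,x}^4\le\|B\|_2^4$.
\end{lemma}

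\begin{proof}
We use induction on $n$, the case $n=0$ being trivial. Write $B=B_0\otimes\dI+\sum_{\sigma\in\{X,Y,Z\}}B_\sigma\otimes\sigma$. Let $f_0$ and $f_\sigma$ be the expectation values of $B_0$ and $B_\sigma$ in the state of the first $n-1$ qubits. Then $\bra{b,x}B\ket{b,x}=f_0+x_nf_{b_n}$, and its fourth moment is
\[
\E f_0^4+2\sum_\sigma\E f_0^2f_\sigma^2+\frac13\sum_\sigma\E f_\sigma^4 .
\]
By Cauchy--Schwarz and the induction hypothesis, this is at most $(\|B_0\|_2^2+\sum_\sigma\|B_\sigma\|_2^2)^2=\|B\|_2^4$.
\end{proof}

\begin{lemma}\label{lem:cat}
The statistic $\Gamma=(r+1)c_j\hat D_x\hat D_y$ satisfies $|\E\Gamma-\Sigma_\gamma|\le3A\zeta$ and $\E\Gamma^2\le36A^2\bar\eta^4$.
\end{lemma}

\begin{proof}
We first study the exact differences
\[
D_z=2^{-m}\sum_{I\subseteq[m]}(-1)^{|I|}h_b(z^{S_I}),\qquad z=x,y .
\]
They satisfy $|D_z|\le1$. For $J\subseteq[n]$, let $b_J$ be the Pauli string equal to $b_i$ on $J$ and to $\dI$ elsewhere, and let $z_J=\prod_{i\in J}z_i$. Then $h_b(z)=\sum_J\alpha_{b_J}z_J$. Call $J$ \emph{odd} if $|J\cap S_{\{i\}}|$ is odd for every colour $i\in[m]$. The sum over $I$ factorizes over the colours, which gives
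\begin{equation}\label{eq:D}
D_z=\sum_{J\text{ odd}}\alpha_{b_J}z_J .
\end{equation}
Given the colouring, $J$ is odd with probability $2^{-m}$ if it contains every colour, and with probability $0$ otherwise. So $J$ is odd with probability $\kappa(|J|)$. Given $j$, we have $\E\,x_Jy_{J'}=\mathbf 1(J=J')\rho_j^{|J|}$. A string $P$ with support $J$ equals $b_J$ with probability $3^{-|P|}$. Together, these facts give
\begin{equation}\label{eq:meanD}
\E\big[(r+1)c_jD_xD_y\big]=\sum_P\alpha_P^2\,3^{-|P|}\kappa(|P|)\sum_jc_j\rho_j^{|P|}=\Sigma_\gamma .
\end{equation}
An odd set has more than $k$ elements. By \eqref{eq:D}, $D_z$ is therefore unchanged if $H$ is replaced by $H_{>k}$. Each pair $(b,z^{S_I})$ is uniformly distributed. So Lemma~\ref{lem:fourth} and Minkowski's inequality give
\begin{equation}\label{eq:fourthD}
\E D_x^4\le\eta^4,\qquad\E D_y^4\le\eta^4 .
\end{equation}

Next, consider $\Cat_{b,x,x'}$ for arbitrary $x\ne x'$, with input state $\ket\psi$. Its mean $g(t)=\bra\psi\ee^{\ii tH}Q\ee^{-\ii tH}\ket\psi$ satisfies $|g^{(i)}|\le2^i$. Identify the span of $\ket{b,x},\ket{b,x'}$ with a qubit. Then $Q$ preserves this span and acts on it as $Y$, and $\ket\psi=\ket+$. So $g(0)=0$, and $g'(0)=\ii\bra\psi[H,Q]\ket\psi$ depends only on the compression of $H$ to the span. Since $\ii[Z,Y]=2X$ and $\ii[X,Y]=-2Z$, it equals twice the $Z$-coefficient of this compression. That is,
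\[
g'(0)=h_b(x)-h_b(x').
\]

Now condition on $b,x,y,j$, the colours, and the marks. The errors $e_x=\hat D_x-D_x$ and $e_y=\hat D_y-D_y$ are then independent. By Lemma~\ref{lem:ext}, each has mean of modulus at most $\zeta\le\eps_2$ and variance at most $\eps_2^2$. So the conditional mean of $\hat D_x\hat D_y$ is within $2\zeta+\zeta^2\le3\zeta$ of $D_xD_y$. With \eqref{eq:meanD}, this proves the first claim. The conditional mean of $\hat D_z^2$ is at most $2D_z^2+4\eps_2^2$. By \eqref{eq:fourthD} and Cauchy--Schwarz,
\[
\E\Gamma^2\le A^2\,\E\big[(2D_x^2+4\eps_2^2)(2D_y^2+4\eps_2^2)\big]\le A^2(2\eta^2+4\eps_2^2)^2\le36A^2\bar\eta^4 .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
The two summands of $Z_u$ are independent, and so are the rounds. By Lemmas~\ref{lem:flip} and~\ref{lem:cat} and \eqref{eq:zeta},
\[
|\E Z-\eta^2|\le\frac{\Delta^2}8\le\frac{\Delta\bar\eta^2}{8\eps_2},\qquad
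\Var Z\le\frac{40A^2\bar\eta^4}{N_1}\le\frac{\Delta^2\bar\eta^4}{200\,\eps_2^2}.
\]
By Chebyshev's inequality, with probability at least $1-64/200>2/3$ we have
\begin{equation}\label{eq:good}
|Z-\eta^2|\le\frac{\Delta\bar\eta^2}{4\eps_2}.
\end{equation}

\emph{Correctness under the null hypothesis.} Let $\eta\le\eps_1$. Then $\bar\eta=\eps_2$ and $\eta^2\le\eps_1\eps_2=\eps_2^2-\Delta\eps_2$. So \eqref{eq:good} gives $Z\le\eps_2^2-\frac34\Delta\eps_2$, and the tester accepts.

\emph{Correctness under the alternate hypothesis.} Let $\eta\ge\eps_2$. Then $\bar\eta=\eta$, and \eqref{eq:good} gives $Z\ge\eta^2(1-\frac\Delta{4\eps_2})\ge\eps_2^2-\frac14\Delta\eps_2$. The tester rejects.

\emph{Complexity.}
\begin{itemize}
\item There are at most $2L(2^m+1)N_1N_2\le2^{O(r)}\Delta^{-2}\tau^{-2}\le2^{O(r)}\Delta^{-2-2/L}$ experiments. All of them are determined by the internal randomness, and none uses an ancilla.
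\item Each experiment lasts at most $2L\tau$, so $T\le2^{O(r)}\Delta^{-2-1/L}$.
\item Up to single-qubit Clifford gates, each input is a computational basis state, or a GHZ state on some qubits tensored with a basis state. The string $Q$ is measured qubit by qubit, and the results are multiplied.
\item The numbers $c_j$ and $\varphi(0),\dots,\varphi(n)$ are computed once, with $n\cdot\mathrm{poly}(r)$ arithmetic operations. Each experiment then takes $O(n)$ operations.\qedhere
\end{itemize}
\end{proof}

\appendix
\section{Deferred proofs}\label{app:deferred}

\begin{proof}[Proof of Lemma~\ref{lem:chain}]
Fix $u>0$, and define a third transcript distribution $\sQ'$ as follows. At step $i$, it uses the conditional distribution of $\sQ$ if $\sum_{j\le i}\hel_j^2\le u$, and that of $\sP$ otherwise. This condition depends only on the first $i-1$ outcomes. Along every transcript, the squared distances between the conditional distributions of $\sP$ and $\sQ'$ sum to at most $u$.

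We claim that any two transcript distributions with this property satisfy
\[
\sum_{\mathbf y}\sqrt{\sP(\mathbf y)\sQ'(\mathbf y)}\ge1-u/2 .
\]
We use induction on the length. Suppose that the first step has squared distance $u_1$. After every first outcome, the remaining steps have the property with $u-u_1$ in place of $u$. So the sum is at least $(1-u_1/2)(1-(u-u_1)/2)\ge1-u/2$, which proves the claim. It follows that $\TV(\sP,\sQ')\le\hel(\sP,\sQ')\le\sqrt u$.

On transcripts with $\sum_i\hel_i^2\le u$, the distributions $\sQ'$ and $\sQ$ agree. By Markov's inequality, the other transcripts have $\sP$-probability at most $\beta/u$. Hence
\[
\TV(\sP,\sQ)=\sum_{\mathbf y}\big(\sP(\mathbf y)-\sQ(\mathbf y)\big)_+\le\beta/u+\sqrt u .
\]
Take $u=\beta^{2/3}$, or let $u\to0$ if $\beta=0$.
\end{proof}

\end{document}
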